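\documentclass[a4paper,10pt,notitlepage]{article}
\usepackage[american]{babel}
\usepackage{parskip}
\usepackage{amssymb, amsfonts, amsmath, hyperref}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$}
\newcommand{\I}{\mathcal{I}}

\title{The face-splitting formula for co-occurrence tensors via stacking cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Bischof expressed the order $k$ \emph{co-occurrence tensor} of a hypergraph through a \emph{face-splitting power} of its incidence matrix. We prove this formula from the definitions in three sentences. Each row of the power folds to the indicator of a cube, and the transposed incidence matrix adds up the cubes of the edges through a node. The same argument covers weighted edges and contexts.
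\end{abstract}

How many sets in a collection contain $k$ given nodes? For $k=2$ the answers are the entries of $\I^T\I$, where $\I$ is the incidence matrix. Theorem 1.3 of \cite{Bischof} obtains the answers for every $k$ by replacing the second factor with a face-splitting power and folding the result into a tensor.

The proof given there expands a matrix product into sums of $k$-fold products, and then recognizes an unfolded tensor. This note reads each row as a set \emph{before} any matrices are multiplied. The set is a cube, and all that remains is to count the cubes over a point. No lemma or cited result is used.

The original proof is already short, and the gain is correspondingly modest: we remove bookkeeping, and we do not claim a new counting principle. Remarks \ref{original}--\ref{limits} say what is saved, compared with that proof and with a derivation from standard tensor identities. Appendix \ref{example} carries out the whole argument on three nodes.

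\section*{Acknowledgements}

The theorem is due to \cite{Bischof}, the face-splitting product to \cite{Slyusar}, and the tensor conventions are those of \cite{KB}. Describing a Kronecker power by its allowed digits is an old idea: $(1,0,1)^{\otimes r}$ is the $r$th stage of the Cantor set. See \cite{GS} for Kronecker constructions of such patterns. Set-theoretic readings of these products also have precedents. \cite{MO} compute cross tabulations and data cubes with Khatri-Rao products, and \cite{BCDL} read the columns of a face-splitting product as intersections.

\section{Tensor operations and cubes}

\begin{definition}
An \emph{incidence structure} is a list of subsets $s_1,\ldots,s_m$, called \emph{edges}, of a set of \emph{nodes}, which we number $X=\{0,\ldots,n-1\}$. Its \emph{incidence matrix} $\I$ is the $m\times n$ matrix whose $i$th row $\mathbf{s}_i$ is the indicator of $s_i$, equal to $1$ on $s_i$ and $0$ elsewhere.

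The \emph{co-occurrence tensor} $\mathcal{C}^k_{\I}$ has, at $(x_1,\ldots,x_k)\in X^k$, the number of edges containing all of $x_1,\ldots,x_k$.\footnote{The nodes $x_1,\ldots,x_k$ need not be distinct. Edges may have any size, and an edge listed several times is counted that many times.}
\end{definition}

We number the positions of a row of length $n^r$ from $0$, and write each position with exactly $r$ digits in base $n$, keeping leading zeros. Thus a digit is a node.

\begin{definition}
The \emph{Kronecker product} of a row $\mathbf{a}$ with a row $\mathbf{b}$ of length $n$ is given by
\begin{equation}\label{kron}
    (\mathbf{a}\otimes\mathbf{b})_{un+x}=a_u b_x \qquad (x\in X).
\end{equation}
The position $un+x$ is $u$ with the digit $x$ appended. The \emph{face-splitting product} $\bullet$ applies $\otimes$ to corresponding rows of two matrices, so the $r$-fold power $\I^{\bullet r}$ has rows $\mathbf{s}_i^{\otimes r}$.
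\end{definition}

\begin{definition}
The \emph{mode-1 folding} of a matrix $\mathbf{M}$ with $n^{k-1}$ columns is the tensor
\begin{equation}\label{fold}
    \left(\mathbf{M}_{(-1)}\right)_{i,x_2,\ldots,x_k}=\mathbf{M}_{i,v},
    \qquad v=x_2+x_3n+\dots+x_kn^{k-2}.
\end{equation}
\emph{Slice} $i$ of a tensor $\mathcal{X}$, written $\mathcal{X}_i$, is the array obtained by setting the first index to $i$. The \emph{1-mode product} with a matrix $\mathbf{U}$ acts on slices as left multiplication acts on rows:\footnote{Equation \eqref{fold} is the index rule of \cite{KB} and \cite{Bischof}, with nodes and columns counted from $0$. Equation \eqref{mode} is their rule $\mathbf{Y}_{(1)}=\mathbf{U}\mathbf{X}_{(1)}$, read one row at a time.}
\begin{equation}\label{mode}
    (\mathcal{X}\times_1\mathbf{U})_y=\sum_i \mathbf{U}_{y,i}\,\mathcal{X}_i.
\end{equation}
\end{definition}

By the \emph{cube} of an edge $s_i$ we mean its Cartesian power $s_i^{k-1}\subseteq X^{k-1}$.

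\begin{theorem}[Bischof]\label{main}
For every incidence structure and every $k\geq 2$,
\begin{equation*}
    \mathcal{C}^k_{\I}=\I^{\bullet (k-1)}_{(-1)}\times_1\I^T.
\end{equation*}
\end{theorem}

\begin{proof}
By \eqref{kron}, each factor $\mathbf{s}_i$ appends a digit and tests it for membership in $s_i$, so row $i$ of $\I^{\bullet(k-1)}$ is the indicator of the positions whose digits all lie in $s_i$. By \eqref{fold}, folding turns digits into coordinates, so this row becomes the indicator of the cube $s_i^{k-1}$. By \eqref{mode}, slice $x_1$ of the right side adds these indicators over the edges containing $x_1$, so at $(x_2,\ldots,x_k)$ it counts the edges containing all of $x_1,\ldots,x_k$.
\end{proof}

The statement and proof also hold for $k=1$, if the empty power $\I^{\bullet 0}$ is a column of ones and $s_i^0$ is a single point.

\section{Hypergraphs and Comparisons}

An incidence structure is also called a \emph{hypergraph}, and in applications its edges often carry extra data. The factor $\I^T$ entered only in the last sentence of the proof, so any table of such data can take its place.

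\begin{corollary}
For any real matrix $\mathcal{R}$ with $m$ rows, the entry of $\I^{\bullet(k-1)}_{(-1)}\times_1\mathcal{R}^T$ at $(y,x_2,\ldots,x_k)$ is the sum of $\mathcal{R}_{i,y}$ over those $i$ for which $s_i$ contains $x_2,\ldots,x_k$.
\end{corollary}

\begin{proof}
By \eqref{mode}, slice $y$ adds the indicators of the cubes $s_i^{k-1}$ with coefficients $\mathcal{R}_{i,y}$.
\end{proof}

\begin{remark}
Given edge weights $w_i$, the choice $\mathcal{R}_{i,x}=w_i\I_{i,x}$ returns the total weight of the edges containing a tuple. Given a map from edges to contexts, let $\mathcal{R}_{i,y}$ indicate that edge $i$ has context $y$. Slice $y$ is then the order $k-1$ co-occurrence tensor of the edges with that context. This identifies the tensor proposed in the last remark of \cite{Bischof}.
\end{remark}

We now compare the proof of Theorem \ref{main} with the other routes known to us.

\begin{remark}\label{original}
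The proof in \cite{Bischof} writes each column of $\I^T\I^{\bullet(k-1)}$ as a vector of sums of products over a multi-index, identifies this matrix with an unfolding of $\mathcal{C}^k_{\I}$, and folds back.\footnote{The number of columns is printed there as $n\cdot(k-1)$ and should be read as $n^{k-1}$.} The identification leaves two checks to the reader. One is that the sums are the required counts. The other is that the columns are in the right order: \eqref{kron} gives the first factor the most significant digit, whereas \eqref{fold} gives $x_2$ the least significant digit, so the multi-index must be reversed and symmetry invoked.

In our proof the matrix product is never expanded and $\mathcal{C}^k_{\I}$ is never unfolded. There is no reversal step, because the condition ``all digits lie in $s_i$'' does not mention their order.
\end{remark}

\begin{remark}
A reader who knows tensor decompositions might first check that
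\begin{equation*}
    \mathcal{C}^k_{\I}=\sum_i \mathbf{s}_i\circ\dots\circ\mathbf{s}_i,
\end{equation*}
where $\circ$ is the outer product. Up to a factor $m$, this is the empirical moment tensor of the rows, as in equation (1.2) of \cite{SK}. One can then quote the identity in Section 3 of \cite{KB}: if $\mathbf{A}^{(t)}$ has columns $\mathbf{a}^{(t)}_i$, then $\sum_i\mathbf{a}^{(1)}_i\circ\dots\circ\mathbf{a}^{(k)}_i$ has mode-1 unfolding
\begin{equation*}
    \mathbf{A}^{(1)}\left(\mathbf{A}^{(k)}\odot\dots\odot\mathbf{A}^{(2)}\right)^T,
\end{equation*}
where $\odot$ is the columnwise Kronecker, or Khatri-Rao, product. It remains to set every $\mathbf{A}^{(t)}=\I^T$, convert $\odot$ to $\bullet$ by transposition, and fold.

The quoted identity contains all the algebra of the theorem, so a self-contained version of this route has to prove it as well. Identities of this kind can be drawn as tensor diagrams \cite{Miatto, RR}, once copy tensors and the rules for reshaping have been set up. Our proof needs neither the identity nor that calculus.
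\end{remark}

\begin{remark}\label{limits}
All of these arguments, ours included, express the same fact: an edge contributes $1$ to an entry exactly when it contains the nodes of that entry. With the layout conventions suppressed, each reduces to
\begin{equation*}
    \left(\mathcal{C}^k_{\I}\right)_{x_1,\ldots,x_k}=\sum_i\I_{i,x_1}\cdots\I_{i,x_k},
\end{equation*}
and we do not claim to improve on that line. What we shorten is the complete passage from the definitions to the count. The formula involves three operations, and the proof uses the definition of each once, with no step in between.
\end{remark}

\appendix

\section{Example}\label{example}

Take the sentences ``cats chase mice'', ``cats chase cats'' and ``mice chase mice'', and number the words $0=\text{cats}$, $1=\text{chase}$, $2=\text{mice}$. The edges are $s_1=\{0,1,2\}$, $s_2=\{0,1\}$ and $s_3=\{1,2\}$. Let $k=3$.

First, with columns labeled in base $3$, each row of $\I\bullet\I$ marks the positions whose two digits lie in its edge:
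\[
\begin{array}{c|ccccccccc}
      & 00 & 01 & 02 & 10 & 11 & 12 & 20 & 21 & 22\\\hline
  s_1 & 1 & 1 & 1 & 1 & 1 & 1 & 1 & 1 & 1\\
  s_2 & 1 & 1 & 0 & 1 & 1 & 0 & 0 & 0 & 0\\
  s_3 & 0 & 0 & 0 & 0 & 1 & 1 & 0 & 1 & 1
\end{array}
\]

Second, the rows fold to the indicators $Q_i$ of the squares $s_i\times s_i$:
\[
Q_1=\begin{bmatrix}1&1&1\\1&1&1\\1&1&1\end{bmatrix},\qquad
Q_2=\begin{bmatrix}1&1&0\\1&1&0\\0&0&0\end{bmatrix},\qquad
Q_3=\begin{bmatrix}0&0&0\\0&1&1\\0&1&1\end{bmatrix}.
\]

Third, each word stacks the squares of the sentences in which it appears:
\[
\underbrace{\begin{bmatrix}2&2&1\\2&2&1\\1&1&1\end{bmatrix}}_{\text{cats: }Q_1+Q_2},\qquad
\underbrace{\begin{bmatrix}2&2&1\\2&3&2\\1&2&2\end{bmatrix}}_{\text{chase: }Q_1+Q_2+Q_3},\qquad
\underbrace{\begin{bmatrix}1&1&1\\1&2&2\\1&2&2\end{bmatrix}}_{\text{mice: }Q_1+Q_3}.
\]
These are the three slices of $\mathcal{C}^3_{\I}$. In the middle slice, the central $3$ counts the sentences containing ``chase'', and the upper right $1$ counts the sentence containing all three words.

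\end{document}
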